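# A Fourth-Root Law for Zero-Delay Coding Under Strong Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar source of finite variance is sent with zero delay over an additive noise channel. A jammer observes the source, but not a key shared by the transmitter and receiver. Powers are constrained on average, including over the key. We assume that the jamming power is at least the noise variance, and that the ratio $\beta$ of their sum to the transmit power is at least one. The randomized linear code reduces the mean squared error by a fraction $1/(1+\beta)$ of the source variance. We prove that with $K=2,4,8,\dots$ equiprobable keys, nonlinear codes multiply this guaranteed reduction by at most a constant times $\min\{K,\beta\}^{1/4}$. For each $K$ and $\beta$, some source attains this order.

We then fix the source and allow an unlimited key. For a source bounded on one side, the best reduction is $O(1/\beta)$ exactly when its absolute moment of order $7/3$ is finite. For any source, an independent jammer can enforce this order exactly when the third absolute moment is finite, and Gaussian jamming on a Gaussian channel does so exactly when the source is sub-Gaussian. In particular, the matching condition of Akyol, Rose and Başar does not guarantee that linear codes are optimal.

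## I. Introduction

Zero-delay transmission against a power constrained jammer is a basic game in communication and control. For a Gaussian source and channel it was solved in [1], [2]. Akyol, Rose and Başar [3], [4] studied general sources. They observed that a linear code with a secret random sign has a guarantee that depends only on second moments, and they sought jammers that allow nothing better.

We ask how far this guarantee can be improved when the jammer is strong. The distortion is then close to the source variance $\sigma_X^2$, so the informative quantity is their difference, which we call the *gain*. The linear gain is $\sigma_X^2/(1+\beta)$, where $1/\beta$ is the channel signal-to-noise ratio (CSNR). We assume that $\beta\ge1$, that the jammer is at least as strong as the channel noise, and that transmit power is averaged over the key. Our contributions are as follows.

- With $K$ equiprobable keys, $K\ge2$ a power of two, the largest ratio of optimal to linear gain over all sources has order $\min\{K,\beta\}^{1/4}$. With an unlimited key, the largest gain thus has order $\sigma_X^2\beta^{-3/4}$.
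- For each source and an unlimited key, we bound the optimal gain above and below by an explicit measure of the imbalance between the two tails. The bounds agree in order for sources bounded on one side, and for tails satisfying a doubling condition. In the one-sided case the critical moment is $7/3$.
- With an unlimited key, we determine the gain against independent jammers up to absolute constants, for every source. We also determine when Gaussian jamming on a Gaussian channel enforces the linear order.

Section II defines the game, and Section III reviews earlier work. Section IV constructs the jammer, and Section V proves the main result. Section VI treats a fixed source. Section VII treats independent, Gaussian and matched jammers, and Section VIII concludes.

## II. Problem Definition

The source $X$ is real, with zero mean and variance $0<\sigma_X^2<\infty$. The transmitter and receiver share a key $\Theta$ and use Borel mappings
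$$Y=g_\Theta(X),\qquad U=Y+Z+N,\qquad \hat X=h_\Theta(U).$$
The jammer knows the code and chooses the conditional law of $Z$ given $X$. The noise $N$ has zero mean and an arbitrary law, possibly $N=0$. The pair $(X,Z)$, the noise and the key are independent. The constraints are $\mathbb EY^2\le P_T$ and $\mathbb EZ^2\le P_A$. Throughout, we assume
$$\beta\triangleq\frac{P_A+\sigma_N^2}{P_T}\ge1,\qquad \sigma_N^2\le P_A. \tag{1}$$
We write $W=Z+N$, so that $\mathbb EW^2\le\beta P_T$. Multiplying $Y,Z,N$ by a common constant gives an equivalent game. In each proof we may therefore choose the value of either $P_T$ or $P_A$.

The gain is
$$\sigma_X^2-\mathbb E(X-\hat X)^2=\mathbb E[2X\hat X-\hat X^2].$$
For $K\in\{2,4,8,\dots\}$, let $G_K$ be the supremum, over codes whose key is uniform on $K$ values, of the infimum of the gain over jammers. Let $G_\infty$ be the same quantity with an arbitrary key. The minimax distortion is $\sigma_X^2-G_K$.

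The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\asymp$ and $O(\cdot)$ refer to $\beta\to\infty$ and allow constants that depend on the source. We write $\mathbb E[V;B]$ for $\mathbb E[V\mathbf 1_B]$.

## III. Prior Work

### A. Linear Codes and Matching

Let $\gamma$ be a shared fair sign and $\alpha=\sqrt{P_T}/\sigma_X$. The randomized linear code [2], [3] is $Y=\gamma\alpha X$, $\hat X=\gamma U/(\alpha(1+\beta))$. Averaging over $\gamma$ removes the cross terms between $X$ and $W$. Hence, for every source,
$$G_K\ge G_L\triangleq\frac{\sigma_X^2}{1+\beta}\ge\frac{\sigma_X^2}{2\beta}. \tag{2}$$

Theorem 5 of [3] asserts that this code forms a saddle point with an independent jammer whenever the characteristic functions satisfy
$$F_Z(\omega)F_N(\omega)=F_X^\beta(\alpha\omega). \tag{3}$$
Its proof relies on a linearity criterion from [5]. Theorem 7 of [3] asserts that, on a Gaussian channel at low CSNR, Gaussian jamming is asymptotically optimal for every source. We use neither assertion, and return to both in Section VII. Conditions for uncoded equilibria when the jammer observes the channel input are given in [6]. We know of no earlier result giving the sharp order of the largest nonlinear gain.

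### B. Related Techniques

Rare strong pulses are a standard device at low signal-to-noise ratio [7]. Imitating the transmitter is the classical attack on arbitrarily varying channels [8], and key size for the Gaussian version is studied in [9]. These works concern reliable block transmission. The pairing of positive and negative source values in Section VI is the two-value disintegration studied by Pinelis [10]. The sub-Gaussian upper bound in Section VII is a standard information inequality, as used in [11].

## IV. An Upper Bound Based on Decoys

Our jammer has two parts. The first is a smooth noise whose width $S$ may depend on the source. The second is a random number of independent decoys, which cause false alarms wherever a pulse might be received.

**Lemma 1.** *Let $S\ge0$ be jointly distributed with $X$, with $\mathbb ES^2<\infty$. Put $\kappa=\min\{1,\sqrt{K/\beta}\}$ and*
$$R^2=\sigma_X^2+\mathbb ES^2+\sqrt\beta\,\mathbb E\big[S\,|\mathbb E[X|S]|\big]+\mathbb E\Big[X^2\min\Big\{\frac{\kappa|X|}{S},\beta\Big\}\Big], \tag{4}$$
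*where the last integrand is zero if $X=0$. Then $G_K\le CR^2/\beta$. If $K=\infty$, a single jammer enforces this bound against all codes, and it is independent of $X$ when $S$ is constant.*

*Proof.* **Construction.** Choose units so that $P_A=4R^2$. By (1), $P_T\le8R^2/\beta$. Let
$$T=\max\{S,R\},\qquad \mu=\mathbb E[X|T],\qquad B=\{\kappa|X|>\beta T\}.$$
On $\{S>R\}$ we have $\mu=\mathbb E[X|S]$. Also, since $\mathbb EX=0$,
$$\mathbb E[T|\mu|;S\le R]=R\,|\mathbb E[X;S>R]|\le\mathbb E\big[S|\mathbb E[X|S]|\big].$$
Therefore
$$\mathbb ET^2\le2R^2,\qquad \sqrt\beta\,\mathbb E[T|\mu|]\le2R^2,\qquad \beta\,\mathbb E[X^2;B]+\mathbb E[\kappa|X|^3/T;B^c]\le R^2. \tag{5}$$

Define four measures on pairs $(y,r)$, a center and a radius, by
$$\begin{aligned}
\int\varphi\,d\nu_1&=\sqrt\beta\,\mathbb E\big[|\mu|T^{-1}\varphi(0,T)\big],\\
\int\varphi\,d\nu_2&=\mathbb E\big[X^2T^{-2}\varphi(0,2T)\big],\\
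\int\varphi\,d\nu_3&=\mathbb E\Big[\frac{X^2}{T}\int\mathbf 1\{2T\le r\le4\kappa|X|\}\,\varphi(0,r)\frac{dr}{r^2};\,B^c\Big],\\
\int\varphi\,d\nu_4&=\frac{R^2}{KP_T}\sum_{\theta=1}^K\mathbb E\big[\varphi(g_\theta(X),T);\,|g_\theta(X)|>T\big].
\end{aligned}$$
If $\kappa=1$, set $\nu_4=0$ instead. Let $\nu$ be their sum. By (5) and the transmit constraint,
$$\int(y^2+r^2)\,d\nu\le(2+4+4+2)R^2=12R^2.$$
All radii are at least $R$, so $\nu$ has mass at most $12$.

To generate a decoy $D$, draw $(y,r)$ from $\nu/12$, draw a uniform point of $[y-3r,y+3r]$, and multiply it by a fair sign. With the remaining probability set $D=0$. Then $\mathbb ED=0$ and $\mathbb ED^2\le3R^2$. The jammer sends
$$Z=T\xi+D_1+\dots+D_H.$$
Here $\xi$ has density $(1-|u|)_+$, the $D_i$ are decoys, and $\mathbb P(H=j)=2^{-j-1}$ for $j\ge0$. These variables are independent of each other and of $(X,T)$. Since $\mathbb EH=1$ and $\mathbb E\xi^2=1/6$, we have $\mathbb EZ^2\le R^2/3+3R^2\le P_A$.

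**Effect of the decoys.** Fix a key value, with mappings $g,h$, and put $Y=g(X)$ and $P=\mathbb EY^2$. It suffices to bound the gain for this key by $C(P+R^2/\beta)$, and then average over the key. If $P>R^2$, the gain is at most $\sigma_X^2\le P$. So assume $P\le R^2$. By truncation we may also assume that $h$ is bounded.

Put
$$Q=\mathbb Eh(U)^2,\qquad U_0=Y+T\xi,\qquad f(u)=\mathbb Eh(u+D_1+\dots+D_H+N).$$
Then $\mathbb E[Xh(U)]=\mathbb E[Xf(U_0)]$. For a fresh decoy $D$, Jensen's inequality and $\mathbb P(H+1=j)\le2\mathbb P(H=j)$ give
$$\mathbb Ef(U_0)^2\le Q,\qquad \mathbb Ef(U_0+D)^2\le2Q. \tag{6}$$

Let $M(y,r)$ be the average of $f^2$ over $[y-r,y+r]$. Since $\mathbb EU_0^2\le4R^2/3$, the event $|U_0|\le2R$ has probability at least $2/3$. On this event, if the decoy has parameters $(y,r)$ and positive sign, $U_0+D$ is uniform on an interval of length $6r$ containing $[y-r,y+r]$. Hence (6) implies
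$$\int M\,d\nu\le CQ. \tag{7}$$

**Effect of the smooth noise.** Let $\bar f(y,r)=\mathbb Ef(y+r\xi)$. The density of $\xi$ is at most one, is 1-Lipschitz, and vanishes outside $[-1,1]$. Thus
$$\bar f(y,r)^2\le2M(y,r), \tag{8}$$
$$\big|\bar f(y,r)\mathbf 1\{|y|\le r\}-\bar f(0,r)\big|\le\frac{4|y|}{r}M(0,2r)^{1/2}. \tag{9}$$
For $|y|\le r$, (9) is the Lipschitz bound. For $|y|>r$, it follows from (8).

If $|y|>r$ and $s\ge2|y|$, then (8) gives $\bar f(y,r)^2\le(2s/r)M(0,s)$. Multiplying by $s^{-3}$ and integrating, we obtain
$$\bar f(y,r)^2\le\frac{22y^2}{r}\int_{2|y|}^{4|y|}M(0,s)\frac{ds}{s^2},\qquad |y|>r. \tag{10}$$

**Bounding the gain.** Write $\mathbb E[Xh(U)]=\mathbb E[X\bar f(Y,T)]=E_1+\dots+E_5$, where
$$\begin{aligned}
E_1&=\mathbb E[X\bar f(0,T)]=\mathbb E[\mu\bar f(0,T)],\\
E_2&=\mathbb E\big[X\big(\bar f(Y,T)\mathbf 1\{|Y|\le T\}-\bar f(0,T)\big)\big],\\
E_3&=\mathbb E[X\bar f(Y,T);\ T<|Y|\le\kappa|X|,\ B^c],\\
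E_4&=\mathbb E[X\bar f(Y,T);\ T<|Y|\le\kappa|X|,\ B],\\
E_5&=\mathbb E[X\bar f(Y,T);\ |Y|>\max\{T,\kappa|X|\}].
\end{aligned}$$
The Cauchy–Schwarz inequality, with (5), (6) and (8)–(10), yields
$$E_1^2\le\frac{4R^2}{\beta}\int M\,d\nu_1,\quad E_2^2\le16P\int M\,d\nu_2,\quad E_3^2\le22P\int M\,d\nu_3,\quad E_4^2\le\frac{R^2}{\beta}Q.$$
In $E_5$ we have $|X|\le|Y|/\kappa$, so
$$E_5^2\le\kappa^{-2}P\,\mathbb E[\bar f(Y,T)^2;|Y|>T].$$
If $\kappa=1$, this is at most $PQ$. Otherwise, by (8), it is at most
$$\frac{2\beta P}{K}\cdot\frac{KP_T}{R^2}\int M\,d\nu_4\le16P\int M\,d\nu_4.$$
By (7), $(\mathbb E[Xh(U)])^2\le C(P+R^2/\beta)Q$. The gain $2\mathbb E[Xh(U)]-Q$ is therefore at most $C(P+R^2/\beta)$. ∎

**Remark 1.** The last two terms of (4) compete. If the noise is narrow when $|X|$ is large, pulses can be detected. If it widens with $|X|$, its width can itself reveal a skewed source.

## V. Main Result

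**Theorem 1.** *Assume (1), let $K\in\{2,4,\dots,\infty\}$, and put $k=\min\{K,\beta\}$.*

*(a) Every source satisfies $G_K\le Ck^{1/4}G_L$.*

*(b) Some source with bounded support and a bounded density, depending only on $K$ and $\beta$, satisfies $G_K\ge ck^{1/4}G_L$.*

*Proof.* (a) Apply Lemma 1 with $S=k^{1/4}\beta^{-1/2}|X|$, noting that $\kappa=\sqrt{k/\beta}$. Then $\mathbb ES^2\le\sigma_X^2$. The third term of (4) is at most $\sqrt\beta\,\mathbb E[S|X|]=k^{1/4}\sigma_X^2$, and the fourth is at most $k^{1/4}\sigma_X^2$. Hence $R^2\le4k^{1/4}\sigma_X^2$.

(b) Let $m$ be the largest power of two with $m^4\le k$, so that $m>k^{1/4}/2$. If $m=1$, use (2). Otherwise put
$$\epsilon=\tfrac1{216},\qquad \tau=\epsilon m^4/\beta,\qquad \rho=\epsilon m/\beta,$$
so that $\rho\le\tau\le1$. Let $X$ be uniform on $[1,2]$ with probability $q=\rho/(3+\rho)$, and uniform on $[-\rho,0]$ otherwise. Then $\mathbb EX=0$ and $\sigma_X^2\le4q$.

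Extract a key $\theta$ uniform on $\{1,\dots,m^4\}$. The code has two modes.

- *Pulse mode*, $\theta\le m$. With $y_\theta=1+2\theta/m$, send $Y=y_\theta\mathbf 1\{X\ge1\}$ and output $\hat X=\tau\mathbf 1\{|U-y_\theta|<1/m\}$.
- *Silent mode*, $\theta>m$. Send $Y=0$ and output $\hat X=\rho\mathbf 1\{|U|\ge1/m\}$.

The power is at most $9q/m^3$, which we take as $P_T$. Fix any jammer. Then $\mathbb EW^2\le9\beta q/m^3$. Let $v=\mathbb P(X\ge1,|W|<1/m)$.

In pulse mode, a nonzero output gains at least $\tau$ if $X\ge1$, and loses at most $3\tau^2$ otherwise. In the latter case $U=W$. The $m$ decoding windows are disjoint and lie in $(1,\infty)$. So this mode contributes at least
$$m^{-4}\big(m\tau v-3\tau^2\,\mathbb EW^2\big)\ge\rho v-27\epsilon\rho q.$$

Silent mode has probability at least $1/2$. A nonzero output gains at least $\rho$ if $X\ge1$, and loses at most $3\rho^2$ otherwise. By Markov's inequality, this mode contributes at least
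$$\tfrac12\rho(q-v)-3\rho^2m^2\,\mathbb EW^2\ge\tfrac12\rho(q-v)-27\epsilon\rho q.$$

The total is at least $\rho q/4\ge\epsilon mG_L/16$. ∎

**Remark 2.** In silent mode the receiver listens to the jammer. To spoil the pulses, the jammer must be active when $X\ge1$. It cannot afford to be that active at most other times, so its activity discloses the source.

**Remark 3.** With the single shared bit used in [3], the linear gain is within a constant factor of optimal for every source. With an unlimited key, holding the gain of every source below a small fraction $\delta$ of its variance takes jamming power of order $\delta^{-4/3}P_T$. Against the linear code, order $\delta^{-1}P_T$ suffices.

The exponent changes with the dimension of the channel.

**Theorem 2.** *Let the source be scalar and $Y,Z,N\in\mathbb R^n$, with powers and noise variance summed over coordinates. Then Theorem 1 holds with exponent $\eta=n/(2n+2)$ in place of $1/4$, and with constants depending only on $n$.*

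*Proof.* Bound (2) still holds, by using one coordinate. In Lemma 1, replace intervals by balls and give $\xi$ a density proportional to $(1-|u|)_+$. Replace $\kappa|X|/S$ in (4), and $\kappa|X|/T$ in the definition of $B$, by their $n$th powers. In $\nu_3$, replace $T^{-1}r^{-2}$ by $T^{-n}r^{n-3}$.

Then $\int(|y|^2+r^2)\,d\nu\le C_nR^2$, so we draw decoys from $\nu/C_n$ and take $P_A=11R^2$. The event $|U_0|\le2R$ now has probability at least $1/4$, and (7)–(9) hold with new constants. For $|y|>r$ and $s\ge2|y|$ we have $\bar f(y,r)^2\le C_n(s/r)^nM(0,s)$. So (10) becomes
$$\bar f(y,r)^2\le C_n\frac{|y|^2}{r^n}\int_{2|y|}^{4|y|}M(0,s)s^{n-3}\,ds,$$
and the five estimates follow as before. The choice $S=k^\eta\beta^{-1/2}|X|$ gives $R^2\le4k^\eta\sigma_X^2$, because $n(1/2-\eta)=\eta$.

For the example, let $m$ be the largest power of two with $m^{2n+2}\le k$. Use $m^{2n+2}$ keys, of which $m^n$ send pulses at the points of $\{1+2/m,1+4/m,\dots,3\}^n$. Take $\tau=\epsilon m^{2n+2}/\beta$, $\rho=\epsilon m^n/\beta$ and $P_T=9nq/m^{n+2}$. Each of the two loss terms is now at most $27n\epsilon\rho q$. With $\epsilon=1/(216n)$, the gain is again at least $\rho q/4$. ∎

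## VI. The Fixed-Source Case

From now on the channel is scalar and the key is unlimited.

### A. A Pulse Code With Many Levels

**Lemma 2.** *Let $t_1,t_2,\dots$ be a finite or infinite sequence of positive numbers with $t_{j+1}\ge2t_j$. Put $I_j=[t_j,t_{j+1})$, where the last interval, if there is one, is unbounded. Suppose that $\epsilon>0$,*
$$0<L_j\le t_j,\qquad 0\le\pi_j\le\min\Big\{1,\frac{\epsilon t_j}{\beta L_j}\Big\},$$
*and put $\Lambda=\sum_j\pi_jt_j\,\mathbb E[X;X\in I_j]$. There is a code of power at most $81\Lambda$ whose gain against every jammer is at least*
$$\sum_j\pi_jt_j\,\mathbb E[X;X\in I_j,|W|\le L_j]-\frac\epsilon\beta\big(\sigma_X^2+\mathbb EW^2\big). \tag{11}$$

*Proof.* Independently for each $j$, the key declares level $j$ active with probability $\pi_j$ and draws $y_j$ uniformly from $[7t_j,9t_j]$. The transmitter sends $y_j$ if $X\in I_j$ and $j$ is active, and sends zero otherwise. This gives the power bound.

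The receiver outputs $t_j$ if $j$ is active and $|U-y_j|\le L_j$, and outputs zero if there is no such $j$. The windows lie in the disjoint intervals $[6t_j,10t_j]$. Any fixed point is decoded as $t_j$ with probability at most $\pi_jL_j/t_j\le\epsilon/\beta$.

Condition on $X=x$ and $W=w$. If $x<t_1$, then $U=w$. The output is nonzero with probability at most $\epsilon/\beta$. It is then at most $|w|/6$, and loses at most $x^2+w^2$.

Now let $x\in I_i$. An output $t_j$ with $j\le i$ gains at least $xt_j$. If $|w|\le L_i$, the output is $t_i$ with probability at least $\pi_i$. An output $t_j$ with $j>i$ loses at most $t_j^2$ and requires $|w|\ge6t_j-9t_i\ge3t_j/2$. It has probability at most $\epsilon/\beta$, because $U$ does not depend on the $j$th part of the key. Finally, the sum of $t_j^2$ over $t_j\le2|w|/3$ is at most $w^2$. Averaging gives (11). ∎

### B. Bounds From the Imbalance of the Tails

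Let $u_0=\mathbb E|X|/2$ and $A(t)=\mathbb E[X;X\ge t]$. For $0<u<u_0$, define
$$a(u)=\sup\{t>0:A(t)\ge u\},$$
and define $b(u)$ in the same way from $-X$. Both functions are positive, finite and nonincreasing. Since $a(u)\ge t$ exactly when $u\le A(t)$, for every Borel $\varphi\ge0$ we have
$$\mathbb E[X\varphi(X);X>0]=\int_0^{u_0}\varphi(a(u))\,du, \tag{12}$$
and likewise for $-X$ and $b$. In particular, $\int(a+b)=\sigma_X^2$ and $\int(1/a+1/b)\le1$.

With $\phi(x)=\min\{x^{1/3},\beta^{1/4}\}$ and $0<\lambda\le1$, put
$$\Psi_\lambda=\int_0^{u_0}\Big[a(u)\,\phi\Big(\frac{a(u)}{b(\lambda u)}\Big)+b(u)\,\phi\Big(\frac{b(u)}{a(\lambda u)}\Big)\Big]du.$$

**Theorem 3.** *Under (1), for every source and every $0<\lambda<1$,*
$$c(1-\lambda)^2\,\Psi_\lambda\le\beta G_\infty\le C\,\Psi_1.$$

*Proof.* **Upper bound.** By (12), we can generate an index $V$ from $X$ so that
$$\mathbb P(V\in du,\ X=a(u))=\frac{du}{a(u)},\qquad \mathbb P(V\in du,\ X=-b(u))=\frac{du}{b(u)}.$$
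When $X=0$, set $V=S=0$. This event contributes nothing below. We have $\mathbb E[X|V]=0$.

Let $\ell=\max\{a,b\}$ and $r=\phi(\ell/\min\{a,b\})\ge1$. Then
$$\sigma_X^2\le\mathbb E[X^2r(V)]=\int(a+b)r\le2\int\ell r\le2\Psi_1.$$
Let $B=\{r(V)=\beta^{1/4}\}$. Take $S=|X|/r(V)$ on $B$, and $S=\ell(V)/r(V)$ off $B$. We bound the remaining terms of (4).

Since $|X|/S\le r(V)$, the last term is at most $2\Psi_1$. Next, $\mathbb E[S^2;B]\le\sigma_X^2$. Off $B$ we have $r^3=\ell/\min\{a,b\}$, so $(1/a+1/b)\ell^2/r^2\le2\ell r$, and $\mathbb E[S^2;B^c]\le2\Psi_1$.

Finally, let $\chi(S)=S\operatorname{sign}\mathbb E[X|S]$. Since $\chi(S)\mathbf 1_{B^c}$ is a function of $V$, the third term equals
$$\sqrt\beta\,\mathbb E[X\chi(S);B]\le\beta^{1/4}\,\mathbb E[X^2;B]\le2\Psi_1.$$
Thus $R^2\le10\Psi_1$, and Lemma 1 applies.

**Lower bound.** By symmetry it suffices to treat the integral $\Psi^+$ of the first summand in $\Psi_\lambda$. For $t\in2^{\mathbb Z}$ with $A(t)>0$, put
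$$b_t=b(\lambda A(t)),\qquad r_t=\phi(t/b_t),\qquad s_t=tr_t.$$
If $t\le a(u)<2t$, then $b(\lambda u)\ge b_t$, so the integrand is at most $3s_t$. Values of $t$ with $r_t<1$ contribute at most $3\sigma_X^2$ in total.

For a finite set $\mathcal T$ of values with $r_t\ge1$, let $\bar s(x)=\max\{s_t:t\in\mathcal T,\ t\le x\}$. Empty maxima are zero. By monotone convergence,
$$\Psi^+\le3\sigma_X^2+3\sup_{\mathcal T}\int_0^{u_0}\bar s(a(u))\,du. \tag{13}$$

Fix a nonempty $\mathcal T=\{t_1<t_2<\cdots\}$ and write $b_j,r_j,s_j$ for the associated values. After deleting points that do not affect $\bar s$, we may assume that $s_j$ increases. Take $\epsilon=(1-\lambda)/486$, $L_j=t_j/r_j$ and $\pi_j=\epsilon r_j/\beta$ in Lemma 2. Then
$$\Lambda=\frac\epsilon\beta\int_0^{u_0}\bar s(a(u))\,du.$$
Choose $P_T=81\Lambda$. With probability $1/2$, use the code of Lemma 2. Otherwise send zero and output $\epsilon\psi(U)/(2\beta)$, where
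$$\psi(w)=\max\{s_j:L_j<|w|\}.$$

Since $r_j^4\le\beta$ and $r_j^3\le t_j/b_j$, we have $s_j\le\sqrt\beta L_j$ and $b_js_j\le L_j^2$. Hence, for all $w$ and all $y>0$,
$$\psi(w)^2\le\beta w^2,\qquad y\psi(w)\le w^2+y\max\{s_j:b_j<y\}.$$
If $b_j<b(u)$, then $u<\lambda A(t_j)$, and so $u<\lambda u_0$ and $t_j\le a(u/\lambda)$. By (12) for $-X$,
$$\mathbb E[|X|\psi(W);X<0]\le\mathbb EW^2+\int_0^{\lambda u_0}\bar s(a(u/\lambda))\,du=\mathbb EW^2+\frac{\lambda\beta\Lambda}{\epsilon}.$$
The gain in silent mode is therefore at least
$$\sum_j\pi_jt_j\,\mathbb E[X;X\in I_j,|W|>L_j]-\lambda\Lambda-\frac{2\epsilon}{\beta}\mathbb EW^2.$$
Adding (11) and using $\mathbb EW^2\le81\beta\Lambda$, we get
$$2G_\infty\ge(1-\lambda-243\epsilon)\Lambda-\epsilon\sigma_X^2/\beta.$$
With (2), this gives $(1-\lambda)\Lambda\le6G_\infty$. The claim follows from (13) and (2). ∎

**Corollary 1.** *Assume (1).*

*(a) If $X$ is symmetric, or if $\mathbb E|X|^{7/3}<\infty$, then $G_\infty\asymp1/\beta$.*

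*(b) If $X$ is bounded on one side, then*
$$\beta G_\infty\asymp\mathbb E\big[X^2\min\{|X|^{1/3},\beta^{1/4}\}\big].$$
*In particular, $G_\infty=O(1/\beta)$ if and only if $\mathbb E|X|^{7/3}<\infty$.*

*(c) If $a(u/2)/a(u)$ and $b(u/2)/b(u)$ stay bounded as $u\to0$, then $\beta G_\infty\asymp\Psi_1$.*

*(d) Suppose that $\mathbb P(X\ge t)$ and $\mathbb P(X\le-t)$ have orders $t^{-p}$ and $t^{-p'}$ as $t\to\infty$, where $2<p<p'$. Put*
$$e=\frac{3(p-1)(p'-2)}{4(p'-p)}.$$
*Then $G_\infty\asymp\beta^{-\min\{e,1\}}$ if $e\ne1$, and $G_\infty\asymp\beta^{-1}\log\beta$ if $e=1$. If $X$ is instead bounded below, the same holds with $e=3(p-1)/4$.*

*Proof.* Fix a small $\delta>0$. On $[\delta,u_0)$, the functions $a,b$ are bounded and $a^{-1/3},b^{-1/3}$ are integrable. This range contributes $O(1)$ to $\Psi_1$, which is harmless by (2). On $(0,\delta)$, both functions are bounded away from zero.

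For a symmetric source, $\Psi_1=\sigma_X^2$. In general, $\int(a^{4/3}+b^{4/3})=\mathbb E|X|^{7/3}$. This proves (a).

In (b), suppose that $X$ is bounded below. Then $b$ lies between two positive constants on $(0,\delta)$. Apply Theorem 3 with $\lambda=1/2$, and then (12). In (c), the integrands of $\Psi_{1/2}$ and $\Psi_1$ are comparable on $(0,\delta)$.

In (d), $a(u)$ and $b(u)$ have orders $u^{-1/(p-1)}$ and $u^{-1/(p'-1)}$, with $p'=\infty$ in the bounded case. Put $\Delta=1/(p-1)-1/(p'-1)$. By (c),
$$\beta G_\infty\asymp\int_0^\delta u^{-1/(p-1)}\min\{u^{-\Delta/3},\beta^{1/4}\}\,du.$$
Splitting at $u=\beta^{-3/(4\Delta)}$ gives order $\beta^{1-e}$, $\log\beta$ or $1$, according as $e<1$, $e=1$ or $e>1$. ∎

## VII. Implications for Independent Jamming

### A. The Best Independent Jammer

Define $G^{\rm ind}$ as $G_\infty$, but with $Z$ required to be independent of $X$.

**Theorem 4.** *Assume (1), and let $L$ be the unique positive solution of*
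$$L^2=\mathbb E\big[X^2\min\{|X|/L,\beta\}\big]. \tag{14}$$
*Then $cL^2\le\beta G^{\rm ind}\le CL^2$. In particular, $G^{\rm ind}=O(1/\beta)$ if and only if $\mathbb E|X|^3<\infty$.*

*Proof.* The right side of (14) is positive, continuous and nonincreasing in $L$, so there is exactly one solution. We have $\sigma_X^2\le L^2+\mathbb E[X^2;|X|>L]\le2L^2$. Lemma 1 with $S=L$ gives $R^2\le4L^2$, which proves the upper bound.

If $L^2\le2\sigma_X^2$, the lower bound follows from (2). Otherwise the event $|X|<L$ contributes at most $L^2/2$ to (14). After a change of sign, we may assume that $X\ge L$ contributes at least $L^2/4$. Use Lemma 2 with
$$\epsilon=\tfrac1{324},\qquad t_j=2^{j-1}L,\qquad L_j=L,\qquad \pi_j=\frac\epsilon\beta\min\{t_j/L,\beta\}.$$
Then $\epsilon L^2/16\le\beta\Lambda\le\epsilon L^2$. With $P_T=81\Lambda$, we get $\mathbb P(|W|>L)\le81\epsilon=1/4$. By independence and (11), the gain is at least $\Lambda/2-\epsilon\sigma_X^2/\beta$. Together with (2), this proves the lower bound.

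Finally, $L$ is nondecreasing in $\beta$, so $L^3=\mathbb E[X^2\min\{|X|,\beta L\}]$ increases to $\mathbb E|X|^3$. ∎

**Remark 4.** Take a centered Pareto source with tail index $2<p<3$. Equation (14) gives $L^3\asymp(\beta L)^{3-p}$, so $G^{\rm ind}\asymp\beta^{-3(p-2)/p}$. For $p=9/4$, for example,
$$G_L\asymp\beta^{-1},\qquad G_\infty\asymp\beta^{-15/16},\qquad G^{\rm ind}\asymp\beta^{-1/3}.$$
Both nonlinear coding and the jammer's access to the source are worth a power of $\beta$.

### B. The Gaussian Jammer

Let $G^{\rm gau}$ be the best gain when $W$ is independent of $X$ and Gaussian, with zero mean and variance $\beta P_T$.

**Theorem 5.** *If $X$ is sub-Gaussian, then $G^{\rm gau}=O(1/\beta)$. Otherwise $\beta G^{\rm gau}\to\infty$.*

*Proof.* Suppose that $\mathbb E\exp(sX)\le\exp(vs^2/2)$ for all $s$. Fix a key value of power $P$. The Donsker–Varadhan inequality gives $\mathbb E[X|U]^2\le2v\,D(P_{X|U}\|P_X)$. So the gain is at most
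$$2vI(X;U)\le v\log\Big(1+\frac{P}{\beta P_T}\Big)\le\frac{vP}{\beta P_T}.$$
Averaging over the key gives $v/\beta$.

Conversely, choose $P_T=1/\beta$, so that $W$ is standard. Fix $t\ge\sigma_X$ with $q=\mathbb P(X\ge t)>0$, and put $d=\sqrt{8\log(12/q)}$. For large $\beta$, the number $\pi=1/(\beta qd^2)$ is at most one. With probability $\pi$, send $d\,\mathbf 1\{X\ge t\}$ and output $t\,\mathbf 1\{U>d/2\}$. Otherwise send and output zero. The gain is at least
$$\pi\Big(\frac{t^2q}{2}-3t^2\exp(-d^2/8)\Big)=\frac{t^2}{32\beta\log(12/q)}.$$
If $\liminf\beta G^{\rm gau}=\Gamma<\infty$, it follows that $q\le12\exp(-t^2/(32\Gamma))$. The same argument applies to $-X$, so $X$ is sub-Gaussian. ∎

**Remark 5.** The low-CSNR optimality of Gaussian jamming in [3, Theorem 7] therefore does not extend to the order of the gain. For a Laplace source, Theorems 4 and 5 give $G^{\rm gau}/G^{\rm ind}\to\infty$.

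### C. The Matched Jammer

A centered Pareto law is a shifted mixture of exponential laws, and every such mixture is infinitely divisible [12]. With $N=0$, the matching condition (3) can therefore be met at every $\beta$. Yet for tail index $2<p\le7/3$, Corollary 1 gives $G_\infty/G_L\to\infty$. So the value stated in [3, Theorem 5] is not correct for all matched sources.

The saddle point stated there fails even if the power constraint is imposed for each key value. For $2<p<3$, use Lemma 2 with a single level and
$$\epsilon=\tfrac1{324},\qquad \pi_1=1,\qquad t_1=C_0\beta^{3/p},\qquad L_1=\epsilon t_1/\beta.$$
Every key value has power at most $P_T=81\Lambda$, and $\Lambda\asymp t_1^{2-p}$. For a large constant $C_0$ depending on the source, $\mathbb P(|W|>L_1)\le81\beta\Lambda/L_1^2\le1/4$. Against the matched independent jammer, the gain is then at least $\Lambda/2-\epsilon\sigma_X^2/\beta$, and some single key value does at least as well. Since $\beta\Lambda\to\infty$, this deterministic code beats the linear code for large $\beta$. Matching makes the linear decoder optimal for the linear encoder, but it need not make the pair jointly optimal.

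## VIII. Discussion

Under (1) and average power constraints, the linear guarantee of [3] can be improved by a factor of order $\min\{K,\beta\}^{1/4}$ for suitable sources, and by no more for any source. An unbounded improvement requires both an asymmetric source and an unbounded key. The codes that achieve it combine pulses at secret amplitudes with a receiver that reads the jammer's own activity.

Three questions remain. We have determined orders, and not the best constants. The two bounds of Theorem 3 differ by a dilation, and we have not shown that they agree for tails with large gaps. Finally, the example in Theorem 1 concentrates its power on a few key values. The upper bound still holds if every key value must meet the power constraint, but we do not know the sharp exponent in that case.
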